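# Tolerant Uniformity Testing at Inverse-Polylogarithmic Accuracy Needs Linearly Many Subcube Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniformity of a distribution over $\{\pm1\}^n$ can be tested with $\widetilde O(\sqrt n/\varepsilon^2)$ subcube conditional queries (Canonne et al., SODA 2021). We show that *estimating* the distance to uniformity is polynomially harder at inverse-polylogarithmic accuracy.

For $n^{-1/2}\le\varepsilon\le\log^{-20}n$, estimating the total variation distance to within $\pm\varepsilon$ requires $n/(\varepsilon\log^{20}n)$ queries. The bound holds for adaptive algorithms that query subcubes of any dimension. The best previous lower bound was $\Omega(\sqrt n/\varepsilon^2)$.

Lee, Nadimpalli, Qiao, and Rubinfeld (2026) pointed out that this model lacks lower-bound techniques beyond product distributions. Our result requires such a technique, because $\sqrt n\cdot\mathrm{poly}(1/\varepsilon)$ samples suffice for product distributions. The hard instances round the exponential of a log-correlated Gaussian field to a geometric grid, and we prove that the offset of the grid is hidden from the tester.

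## 1 Introduction

With i.i.d. samples alone, most testing problems over $\{\pm1\}^n$ have exponential complexity. The *subcube conditional model* [CRS15, CFGM16, BC18] avoids this by letting the tester fix any set of coordinates and sample the rest from the conditional distribution. In this model, uniformity of an arbitrary distribution can be tested with $\widetilde O(\sqrt n/\varepsilon^2)$ queries [CCKLW21].

The standard lower bounds in the model take the input to be a product distribution [CCKLW21, CJLW21, CCRSW25]. Conditioning is then useless, so it suffices to analyze i.i.d. samples. Lee, Nadimpalli, Qiao, and Rubinfeld [LNQR26] met the limits of this method in their study of unate distributions, a class containing every product distribution. They obtained a non-product lower bound by simulating subcube queries with membership queries. That simulation handles only unconditional samples and low-dimensional subcubes, and they identified the lack of a more general method as the obstacle to further progress.

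We develop a method that handles unrestricted subcube queries, and apply it to *tolerant* uniformity testing. Here the tester must accept distributions that are close to uniform. With i.i.d. samples, tolerance has a nearly quadratic price [Pan08, VV11]. With conditioning on arbitrary sets, the complexity remains independent of the domain size [CRS15, Nar21]. For subcube queries, to our knowledge, no separation between the tolerant and non-tolerant problems was known.

### 1.1 Our Results

We write $\mathcal U$ for the uniform distribution over $\{\pm1\}^n$, and $\log$ for the base-2 logarithm.

**Theorem 1.** *Let $n$ be sufficiently large and let $n^{-1/2}\le\varepsilon\le\log^{-20}n$. There is a threshold $\Delta\le\log^{-3}n$ for which the following holds. Suppose an algorithm makes adaptive subcube queries, of any dimensions, to an unknown distribution $\mathcal D$ over $\{\pm1\}^n$, and:*

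- *if $d_{\rm TV}(\mathcal D,\mathcal U)\le\Delta$, it accepts with probability at least $2/3$;*
- *if $d_{\rm TV}(\mathcal D,\mathcal U)\ge\Delta+3\varepsilon$, it rejects with probability at least $2/3$.*

*Then it makes more than $n/(\varepsilon\log^{20}n)$ queries. In particular, the same bound holds for estimating $d_{\rm TV}(\mathcal D,\mathcal U)$ to within $\pm\varepsilon$.*

At $\varepsilon=\log^{-20}n$, testing takes $\widetilde O(\sqrt n)$ queries while estimation takes more than $n$. It follows that, for fixed $\delta>0$, no estimator valid for all $\varepsilon$ has complexity $n^{1-\delta}\,\mathrm{poly}(1/\varepsilon)$, or even $n^{1-\delta}\exp(\varepsilon^{-1/21})$. We have not optimized the exponent $20$.

The following routine observation shows that product distributions cannot give this separation.

**Proposition 2.** *If $\mathcal D$ is a product distribution over $\{\pm1\}^n$, then $\sqrt n\cdot\mathrm{poly}(1/\varepsilon)$ i.i.d. samples suffice to estimate $d_{\rm TV}(\mathcal D,\mathcal U)$ to within $\pm\varepsilon$ with probability $2/3$.*

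Simulating the tester by evaluations of the mass function cannot give it either. Since $d_{\rm TV}(\mathcal D,\mathcal U)=\mathbf E_{x\sim\mathcal U}[(1-2^n\mathcal D(x))_+]$, the problem is solved by $O(1/\varepsilon^2)$ evaluations.

### 1.2 Main Ideas

**Hiding a phase.** Let $Z$ be a random function on the cube with Gaussian values and $\mathbf E\,e^{Z(x)}=1$. Round each $e^{Z(x)}$, randomly and without bias, to the grid $\{e^{\eta(c+k)}:k\in\mathbb Z\}$, and use the result as an unnormalized mass function. We call $c$ the *phase*.

The distance to uniformity is an average of the function $(t-1)_+$. Rounding leaves this average unchanged if $1$ is a grid point, and increases it if $1$ lies between two grid points. So an accurate estimate of the distance tells $c=0$ from $c=1/2$. Queries, however, depend only on ratios of probabilities. A tester can discover the grid, but it must also locate the grid relative to the global average.

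**Why many scales are needed.** A first attempt is to take $Z$ linear with hidden random signs, in the spirit of the random orientation in [LNQR26]. This makes $Z(x)$ hard to evaluate. But the frequency of upward rounding near $x$ reveals the position of $Z(x)$ relative to the grid. As $Z$ varies slowly, a tester can follow this position across the cube with few checkpoints and then average $Z$ out.

We therefore take $Z$ to be a sum of about $\log n$ independent fields, one for each dyadic correlation length. Informally, removing the fields of length below $r$ costs about $r$ queries, and the next field prevents jumps longer than $r$.

**Making the phase invisible.** Fix a transcript. Up to a small error, its likelihood depends on the phase only at the returned samples and in the low-dimensional queried subcubes. We group these points into clusters.

Suppose a function $h$ equals $1$ on one cluster and $0$ on the others. Along the line $Z+\theta h$, the likelihood is an $\eta$-periodic function of $\theta$ times a smooth function. If the prior and the smooth factor vary slowly on the scale $\eta$, then integrating over $\theta$ averages the periodic factor. The cluster may then be given an independent uniform phase. Afterwards, later functions $h$ need only be constant on it.

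A cluster for which we cannot build $h$ is merged with its nearest neighbor. These merges are cheap enough that every cluster eventually receives a uniform phase, and the likelihood no longer depends on $c$.

The restriction to subcubes enters through concentration of Hamming distance. A Lipschitz bump of radius $r$ has variance $\widetilde O(1/r)$ on *every* subcube, so one query says little about its height.

### 1.3 Related Work

The lower bound $\Omega(\sqrt n/\varepsilon^2)$ for product distributions [CDKS17, DDK19] was the best known for our problem. It meets Theorem 1, up to logarithms, at $\varepsilon=n^{-1/2}$.

Kumar, Meel, and Pote [KMP23] estimate the distance between two unknown distributions with $\widetilde O(n^3/\varepsilon^5)$ subcube queries, and Adar [Ada25] reduces the dependence on $n$ to quadratic. For that more general problem, [KMP23] derive an $\Omega(n/\log n)$ lower bound from product instances of [CDKS17]. By Proposition 2, such instances do not exist when one distribution is uniform. Further bounds for equivalence and product testing appear in [AFL24].

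Several ingredients of our proof have precedents:

- Garban and Sepúlveda [GS20] study when the planar Gaussian free field can be recovered from its values modulo a period.
- Treating clusters one scale at a time is reminiscent of the Coulomb-gas expansion of Fröhlich and Spencer [FS81]. Our merging rule follows Borůvka's spanning-tree algorithm.
- The averaging step is a one-dimensional form of lattice smoothing [MR07].
- We build $h$ by averaging over random partitions, as in the extension method of Lee and Naor [LN05], using coordinate-sampling partitions [IM98].

### 1.4 Discussion

**Accuracy.** Theorem 1 makes no claim for constant $\varepsilon$. Our argument needs each of the roughly $\log n$ fields to fluctuate by more than the grid spacing, which forces inverse-polylogarithmic accuracy. We also do not prove a matching upper bound.

**Unate inputs.** Our hard distributions are not unate, and we do not address the unateness-testing problem of [LNQR26]. It would be interesting to know whether a promise of unateness allows the distance to uniformity to be estimated with $\sqrt n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ queries.

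## 2 Preliminaries

A query is a subcube $C\subseteq\{\pm1\}^n$, and its answer is an independent sample from $\mathcal D$ conditioned on $C$. Our hard distributions have full support, so the answer is always defined.

We write $d(x,y)$ for Hamming distance. For a real function $h$ on the cube, $h(C)$ is its sum over $C$ and $\mathbf E_Ch$ is its average. We set $\|h\|_{q,C}=(\mathbf E_C|h|^q)^{1/q}$. A quantity is *negligible* if it is $n^{-\omega(1)}$. Asymptotic estimates are uniform over $\varepsilon$ in the stated range, over algorithms, and over transcripts.

We use Hoeffding's inequality and the following standard facts [BLM13, OD14].

**Fact 3.**

1. *If $F$ is $L$-Lipschitz and $g$ is a standard Gaussian vector, then $\Pr[F(g)\ge\mathbf EF(g)+s]\le e^{-s^2/(2L^2)}$ for $s\ge0$.*
2. *For $h:\{\pm1\}^m\to\mathbb R$ and $q\ge2$, we have $\|h\|_q^2\le\sum_S(q-1)^{|S|}\widehat h(S)^2$.*
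3. *If $h:\{\pm1\}^m\to\mathbb R$ changes by at most $L$ along each edge, then $\|h-\mathbf Eh\|_4^2=O(mL^2)$.*
4. *If $X,Y$ are identically distributed and jointly Gaussian with correlation $\gamma\ge0$, then $\mathrm{Cov}[\psi(X),\psi(Y)]\le\gamma\,\mathrm{Var}[\psi(X)]$.*

In Sections 3–5 we fix
$$\ell=\lceil\log n\rceil,\qquad \eta=\sqrt\varepsilon,\qquad \beta=\ell^{-4},\qquad N=\frac1{\varepsilon\ell^{15}},\qquad Q=\Big\lfloor\frac n{\varepsilon\log^{20}n}\Big\rfloor .$$
For large $n$ we have $\eta\le\ell^{-9}$, $N\ge\ell^4$, and $Q\le Nn/\ell^4\le n^{3/2}$.

The *scales* are $r_j=30\ell\cdot2^j$ for $0\le j\le J$, where $J$ is the largest index with $r_J\le n/\ell^2$. Note that $J+1\le\ell$. A subcube is *small* if its dimension is at most $r_0$, and *large* otherwise. Small subcubes have at most $(2n)^{30}$ points, and large ones have at least $n^{30}$.

## 3 The Hard Distributions

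### 3.1 Construction

Let $p_j$ be the law of a random subset of $[n]$ that contains each coordinate independently with probability $1/r_j$. For a vector $b=(b_{j,T,z})$ indexed by $0\le j\le J$, $T\subseteq[n]$, and $z\in\{\pm1\}^T$, define
$$G_j[b](x)=\sum_T\sqrt{p_j(T)}\;b_{j,T,x_T},\qquad G[b]=\beta\sum_{j=0}^JG_j[b].$$
Let $g$ be a standard Gaussian vector with this index set. The fields $G_j=G_j[g]$ are independent and satisfy
$$\mathbf E[G_j(x)G_j(y)]=(1-1/r_j)^{d(x,y)}.$$
Put $\sigma^2=\beta^2(J+1)$ and $Z=G[g]-\sigma^2/2$. Then $\mathbf E\,e^{Z(x)}=1$ and $\ell^{-4}\le\sigma\le\ell^{-7/2}$.

A *phase function* is a map $c:\{\pm1\}^n\to\mathbb R/\mathbb Z$. Given $Z$ and $c$, let $f(x)$ be one of the two points of the grid $\{e^{\eta(c(x)+k)}:k\in\mathbb Z\}$ that bracket $e^{Z(x)}$. The choice is made independently for each $x$, with mean $e^{Z(x)}$. Thus $e^{-\eta}\le f(x)e^{-Z(x)}\le e^\eta$.

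Let $\mathcal D$ be the distribution proportional to $f$. We write $\mathcal F_0$ and $\mathcal F_{1/2}$ for the laws of $\mathcal D$ under the constant phases $0$ and $1/2$.

### 3.2 Distance to Uniformity

**Lemma 4.** *There is a $\Delta\le\log^{-3}n$ such that, with probability $1-o(1)$, we have $d_{\rm TV}(\mathcal D,\mathcal U)\le\Delta$ under $\mathcal F_0$, and $d_{\rm TV}(\mathcal D,\mathcal U)\ge\Delta+3\varepsilon$ under $\mathcal F_{1/2}$.*

*Proof.* Let $\Delta_c=\mathbf E[(f(x)-1)_+]$ under the constant phase $c$. For $c=0$, the function $(t-1)_+$ is linear between consecutive grid points. Hence $\Delta_0=\mathbf E[(e^{Z(x)}-1)_+]=O(\sigma)$.

For $c=1/2$, rounding never decreases the conditional expectation of $(t-1)_+$, by convexity. When $|Z(x)|\le\eta/4$, the bracketing points are $e^{\pm\eta/2}$, and the increase is
$$\eta/4-|Z(x)|/2+O(\eta^2)\ge\eta/9.$$
This event has probability $\Omega(\eta/\sigma)$. Therefore $\Delta_{1/2}-\Delta_0=\Omega(\varepsilon/\sigma)\ge5\varepsilon$.

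All but an $e^{-n/8}$ fraction of pairs $x,y$ have $d(x,y)\ge n/4$. For such a pair, $Z(x)$ and $Z(y)$ have correlation at most $e^{-\ell^2/4}$. By Fact 3(4) and the independence of the roundings, the averages of $f$ and $(f-1)_+$ over the cube have negligible variance. With probability $1-o(1)$, they are within $\varepsilon/2$ of $1$ and $\Delta_c$ respectively.

Let $\bar f$ be the average of $f$. Then $d_{\rm TV}(\mathcal D,\mathcal U)$ is the average of $(f/\bar f-1)_+$, which differs from the average of $(f-1)_+$ by at most $|\bar f-1|$. Take $\Delta=\Delta_0+\varepsilon$. ∎

### 3.3 The Field Is Tame on Queried Subcubes

We call $Z$ *$\lambda$-tame* on $C$ if $\mathbf E_C\,e^{2(Z-\mathbf E_CZ)}\le\lambda$. This is a convex condition on $Z$. By Jensen's inequality it implies
$$\mathbf E_C\,e^{2Z}\le\lambda\,(\mathbf E_C\,e^Z)^2.\tag{1}$$
We show that a tester cannot find a large subcube on which tameness fails. We use the seminorm
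$$\|h\|_C=\sup_{q\ge2}\,q^{-1/2}\,\|h-\mathbf E_Ch\|_{q,C}.$$

**Lemma 5.** *Let $C$ have dimension $m$, and let $G'$ be obtained from $G_j$ by setting any fixed collection of entries of $g$ to zero. Then for $s\ge0$,*
$$\Pr\big[\|G'\|_C\ge2+s\big]\le\exp\big(-s^2(m+2r_j)/4\big).$$

*Proof.* Write $r=r_j$ and $p=1/(2r)$. On $C$, the covariance of $G_j$ is $\prod_i(1-p+px_iy_i)$, where $i$ ranges over the free coordinates. So if $\|b\|_2\le1$, the restriction $h$ of $G_j[b]$ to $C$ has the Fourier expansion
$$h=\sum_S\sqrt{p^{|S|}(1-p)^{m-|S|}}\;b'_S\,\chi_S,\qquad\|b'\|_2\le1.$$

Let $h_0=h-\mathbf E_Ch$. For $2\le q\le r$ we have $(q-1)p\le1-p$, and Fact 3(2) gives
$$\|h_0\|_{q,C}^2\le qp(1-p)^{m-1}\le2qp\,e^{-pm}\le\frac{2q}{m+2r}.$$
For $q>r$, Cauchy–Schwarz gives $|h_0|\le1$, so $\|h_0\|_{q,C}^q\le\|h_0\|_{r,C}^r\le e^{-m/4}$. Hence again $\|h_0\|_{q,C}^2\le e^{-m/(2q)}\le2q/(m+2r)$. It follows that $\|G'\|_C$ is a $\sqrt{2/(m+2r)}$-Lipschitz function of $g$.

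The inequality $|y|^q\le q^{q/2}e^{y^2/4}$ gives $\|G'\|_C\le\mathbf E_C\exp((G'-\mathbf E_CG')^2/4)$. Each $G'(x)-\mathbf E_CG'$ is a centered Gaussian of variance at most $1$, so $\mathbf E\|G'\|_C\le\sqrt2$. Now apply Fact 3(1). ∎

**Lemma 6.** *Run a deterministic $Q$-query algorithm on $\mathcal D$ drawn from $\mathcal F_0$ or $\mathcal F_{1/2}$. With probability $1-o(1)$, the field $Z$ is $2$-tame on every large subcube queried.*

*Proof.* We simulate the oracle by reading values of $f$. For a small subcube, read every point and answer exactly. For a large subcube $C$, read $n^{10}$ independent uniform points of $C$, and return one of them with probability proportional to $f$.

In the second case, the total variation error is at most the expected relative error of the empirical mean of $f$. If $Z$ is $2$-tame on $C$, this is $O(n^{-5})$ by (1). So the real and simulated runs can be coupled, with failure probability $o(1)$, until they first name a large subcube on which $Z$ is not $2$-tame. It therefore suffices to consider the simulated run. That run reads at most $M=n^{33}$ points, including one in each queried subcube.

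Fix $j$ and put $R=r_j\ell^2$. Condition on all randomness other than $G_j$. Say that reading $x$ *exposes* the entries $g_{j,T,x_T}$ for all $T$. Just before each read, split $G_j=G^{\rm old}+G^{\rm new}$ into its exposed and unexposed parts. Each of the following two events fails with negligible probability.

- *Before every read, $|G^{\rm old}(x)|\le1$ for all $x$ at distance more than $R$ from every earlier read.* For a fixed list of reads and a fixed such $x$, the sum defining $G^{\rm old}(x)$ is Gaussian with variance at most $Me^{-\ell^2}$. A union bound over the $2^{O(nM)}$ lists and points gives the claim.

- *Before every read $x$, we have $\|G^{\rm new}\|_C\le2+\ell^2$ for all subcubes $C$ within distance $R$ of $x$.* Given the history, $x$ is determined and the unexposed entries are independent standard Gaussians. There are at most $(n+1)^{m+R}$ such subcubes of dimension $m$. By Lemma 5, each fails with probability at most $\exp(-\ell^4(m+2r_j)/4)$.

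For a queried subcube $C$, apply both statements at the first read within distance $R$ of $C$. This gives $\|G_j\|_C\le\ell^2+4$. Summing over $j$ yields $\|Z\|_C=O(1/\ell)$, and so
$$\mathbf E_C\,e^{2(Z-\mathbf E_CZ)}\le1+\sum_{q\ge2}\frac{(2\sqrt q\,\|Z\|_C)^q}{q!}=1+o(1).\qquad∎$$

## 4 The Geometry of a Transcript

Fix any transcript $\tau=(C_t,y_t)_{t\le Q}$ with $y_t\in C_t$. The *atom* of query $t$ is $C_t$ if $C_t$ is small, and $\{y_t\}$ if $C_t$ is large. Everything in this section depends only on $\tau$.

### 4.1 Clustering the Atoms

We maintain a multiset of small subcubes, called *links*. It consists of the $Q$ atoms and some edges of the cube. Two links are adjacent if they intersect, and a *cluster* is the union of the links in a connected component.

An edge of the cube is *free* if it lies inside a link. Let $d^*(x,y)$ be the least number of non-free edges on a path from $x$ to $y$. This is a pseudometric, it is at most $d$, and it vanishes within each cluster.

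To *tidy* means the following. While two distinct clusters are at Hamming distance less than $2r_0\ell^3$, add the edges of a shortest path between them as links.

> **Procedure 1** (used only in the analysis).
>
> 1. Start with the atoms as links. Tidy, and declare every cluster *live*.
> 2. While some cluster is live, perform a round:
>
>    (a) For each live $K$, let $D_K$ be the $d^*$-distance to the nearest other live cluster, or $\infty$ if there is none. Set
>    $$R_K=\min\{D_K/2,\ r_J\ell^3\},\qquad B_K=\{x:d^*(x,K)<R_K\}.$$
>    Let $V_K$ be the number of links inside $B_K$.
>
>    (b) *Retire* each live $K$ with $V_K\le NR_K$.
>
>    (c) For every other live $K$, add as links the $D_K$ non-free edges of a path realizing $D_K$.
>
>    (d) Tidy. Clusters that changed in (c) or (d) are live, and all others are *dead*.

A retired cluster may later be absorbed into a live one. Each dead cluster is a set that was retired earlier and has not changed since.

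**Lemma 7.** *Procedure 1 is well defined. It has at most $2\ell$ rounds, $2Q$ retirements, and $n^2$ links. In each round, $R_K\ge r_0\ell^3$ for every live $K$, and the balls $B_K$ are pairwise disjoint.*

*Proof.* After tidying, a path between distinct clusters has at least $2r_0\ell^3$ non-free edges. This gives the bound on $R_K$. The balls are disjoint because $R_K+R_{K'}\le d^*(K,K')$.

Every cluster changed in (c) contains two clusters that were live in (a). Step (d) preserves this property, since unchanged clusters are already far from each other. So the number of live clusters at least halves in each round, which bounds the numbers of rounds and retirements.

We show inductively that there are never more than $61Nn$ links. Since $61Nn\le Nr_J\ell^3$, a cluster handled in (c) must have $R_K=D_K/2$. In particular, its path exists and contributes $2R_K<2V_K/N$ links. The balls are disjoint, so (c) multiplies the number of links by at most $1+2/N$.

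Each tidying step reduces the number of clusters, and no step increases it. Tidying therefore adds at most $2r_0\ell^3Q=60\ell^4Q$ links over the whole procedure. The total is at most
$$Q(1+60\ell^4)(1+2/N)^{2\ell}\le61\ell^4Q\le61Nn\le n^2.\qquad∎$$

### 4.2 Main Technical Lemma

Each retired cluster admits a shift of the field that changes both the prior and the large queries slowly.

**Lemma 8.** *Suppose $K$ is retired, and consider the clusters at the start of that round. There is a vector $b$ such that $h=G[b]$ satisfies the following.*

1. *The function $h$ is constant on every cluster. It equals $1$ on $K$ and $0$ on every other live cluster.*
2. *We have $0\le h\le1$ everywhere, and $h$ is negligible outside $B_K$.*
3. *We have*
$$\|b\|_2^2+\sum_{t:\,C_t\text{ large}}\|h-\mathbf E_{C_t}h\|_{4,C_t}^2=O(N\ell^{12}).$$

*Proof.* Write $R=R_K$ and $V=V_K\le NR$. Let $X$ be the union of all links, so $|X|=n^{O(1)}$. Choose $k\le J$ with $r_k\ell^3\le R<2r_k\ell^3$. Define
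$$u(x)=\big(1-4d^*(x,K)/R\big)_+,\qquad X_+=\{x\in X:u(x)>0\}.$$
The function $u$ is constant on clusters and is $(4/R)$-Lipschitz in Hamming distance.

**Random partitions.** Draw nested sets $T_0\supseteq\dots\supseteq T_k$ with $T_j\sim p_j$. A *$j$-cell* is a set of the form $\{x:x_{T_j}=z\}$, and $\kappa_j(x)$ is the $j$-cell containing $x$. For $j<k$, the parent of a $j$-cell is the $(j+1)$-cell containing it.

Call the draw *regular* if, for every $j$, any two points of $X$ in the same $j$-cell have Hamming distance at most $r_j\ell^2$. This fails with probability at most $\ell|X|^2e^{-\ell^2}<1/2$. In a regular draw, each $0$-cell meets at most one cluster.

Fix a regular draw. A cell is *marked* if it meets $K$, or if it meets some link without containing that link. A cell is *active* if it and all its ancestors are marked. For an active cell $\kappa$, define
$$u(\kappa)=\max_{x\in\kappa\cap X}u(x),\qquad a_\kappa=u(\kappa)-u(\text{parent of }\kappa),$$
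where the parent term is $0$ for $k$-cells. Put $a_\kappa=0$ for all other cells. Let
$$H(x)=\sum_{j=0}^ka_{\kappa_j(x)},\qquad h(x)=\mathbf E[H(x)\mid\text{regular}].$$
The sum telescopes. So $H(x)$ is the value of $u$ on the lowest active cell containing $x$, or $0$ if there is none. In particular, $0\le H\le1$.

For a $j$-cell $\kappa$ we have
$$|a_\kappa|\le r_j/r_k.\tag{2}$$
This is clear for $j=k$. For $j<k$, regularity gives $|a_\kappa|\le4r_{j+1}\ell^2/R\le r_j/r_k$.

If $a_\kappa\ne0$, then the $k$-cell containing $\kappa$ meets $X_+$. By regularity, every point of $X$ in that $k$-cell has $d^*$-distance at most $R/4+R/\ell<R$ from $K$. Hence
$$a_\kappa\ne0\quad\Longrightarrow\quad\text{every link meeting }\kappa\text{ lies in }B_K.\tag{3}$$

**Proof of Item 1.** Suppose a cluster meets an unmarked cell $\kappa$. Then $\kappa$ contains every link it meets, so it contains the whole cluster. Neither $\kappa$ nor any of its descendants is active. Thus $H$ is constant on the cluster.

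Otherwise, every cell meeting the cluster is active, and $H(x)=u(\kappa_0(x))=u(x)$ on it. This case includes $K$, so $H=1$ on $K$. The other live clusters lie outside $B_K$, so $H$ vanishes on them by (3). Averaging proves Item 1.

**Proof of Item 2.** If $H(x)\ne0$, then $x$ shares its $k$-cell with a point of $X_+$. Therefore
$$d(x,X_+)\ge R/16\quad\Longrightarrow\quad h(x)\le2|X|e^{-\ell^3/16},\tag{4}$$
which is negligible. This covers every $x\notin B_K$.

**Proof of Item 3.** We first count the $j$-cells with $a_\kappa\ne0$. Such a cell is marked. By (3), it either contains all of $K$, or splits one of the $V$ links in $B_K$.

If $s$ free coordinates of a link lie in $T_j$, then $2^s\mathbf 1[s\ge1]\le2(2^s-1)$ cells split that link. The expectation of this count is at most
$$2\big((1+1/r_j)^{r_0}-1\big)\le4r_0/r_j.$$
Set all $a_\kappa=0$ on irregular draws. By (2),
$$\mathbf E\sum_\kappa a_\kappa^2\le\sum_{j\le k}\Big(\frac{r_j}{r_k}\Big)^2\Big(1+\frac{4Vr_0}{r_j}\Big)\le2+\frac{8Vr_0}{r_k}=O(N\ell^4).$$

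Write $a_{j,z}$ for the coefficient of the $j$-cell $\{x:x_{T_j}=z\}$. For $j\le k$ define
$$b_{j,T,z}=\frac{\sqrt{p_j(T)}\;\mathbf E[a_{j,z}\mid T_j=T]}{\beta\,\Pr[\text{regular}]},$$
and set the remaining entries to zero. Then $G[b]=h$. Jensen's inequality gives $\|b\|_2^2=O(N\ell^4/\beta^2)=O(N\ell^{12})$.

It remains to bound the sum over large queries. Conditioned on regularity, two adjacent points lie in different $j$-cells with probability at most $2/r_j$. By (2), $h$ changes by at most $4(k+1)/r_k\le8\ell^4/R$ along each edge. Let $C_t$ be large, of dimension $m$. There are three cases.

- **$m\ge R/4$.** By Hoeffding's inequality, at most an $|X|e^{-m/8}$ fraction of $C_t$ is within distance $R/16$ of $X_+$. This fraction is negligible, so (4) makes the term negligible.
- **$m<R/4$ and $y_t\notin B_K$.** Every point of $C_t$ has distance at least $R/2$ from $X_+$. The term is again negligible by (4).
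- **$m<R/4$ and $y_t\in B_K$.** Fact 3(3) bounds the term by $O(\ell^8/R)$. There are at most $V\le NR$ such queries, since each contributes a link to $B_K$.

The sum is therefore $O(N\ell^8)$. ∎

## 5 Indistinguishability

### 5.1 Averaging a Periodic Factor

We must integrate over tame fields only, and this restriction creates boundary effects. The next lemma absorbs them by slightly enlarging the domain. Its proof uses the contour behind the Abel–Plana summation formula.

**Lemma 9.** *Let $\rho:\mathbb R\to(0,\infty)$ be log-concave. Let $I$ be an interval, and put $I^+=I+[-12\eta,12\eta]$. Suppose $\rho$ extends holomorphically to a neighborhood of $\{\theta+is:\theta\in I^+,\ |s|\le\eta\ell\}$, and that $|\rho(\theta+is)|\le2\rho(\theta)$ on this set. If $\omega,\omega'\ge0$ are bounded $\eta$-periodic functions with the same mean, then*
$$\int_I\rho\,\omega\le(1+n^{-8})\int_{I^+}\rho\,\omega'.$$

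*Proof.* Rescale so that $\eta=1$. By monotone convergence, we may assume that $I$ is compact.

Let $a<b$ be half-integers in $I^+$. Integrate $\rho(z)/(e^{2\pi iz}-1)$ around the rectangle with real parts in $[a,b]$ and imaginary parts in $[-\ell,\ell]$. The result is the sum of $\rho$ over the integers in $(a,b)$.

On the upper half of the contour, substitute
$$\frac1{e^{2\pi iz}-1}=-1-\frac1{e^{-2\pi iz}-1}.$$
The term $-1$ contributes $\int_a^b\rho$. The remaining kernels have modulus $1/(e^{2\pi|s|}+1)$ at height $s$ on the vertical sides, and at most $1/(e^{2\pi\ell}-1)$ on the horizontal sides. Since $\int_0^\infty ds/(e^{2\pi s}+1)<1/8$, we obtain
$$\Big|\sum_{a<k<b}\rho(k)-\int_a^b\rho\Big|\le\delta\int_a^b\rho+\frac{\rho(a)+\rho(b)}2,\qquad\delta=\frac4{e^{2\pi\ell}-1}=O(n^{-9}).\tag{5}$$

Because $\rho$ is unimodal, there is a half-integer $b\in[\max I+1,\max I+5]$ such that $\rho$ is monotone on $[b-1,b+1]$. Then
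$$\rho(b)\le\rho(b-\tfrac12)+\int_b^{b+1}\rho,\qquad\rho(b)\le\int_{b-1}^b\rho+\rho(b+\tfrac12).$$
Choose $a$ symmetrically to the left of $I$. Substituting the first bound into (5), and then the second, gives
$$\sum_{k\in I\cap\mathbb Z}\rho(k)\le(1+\delta)\int_{I+[-6,6]}\rho,\qquad(1-\delta)\int_I\rho\le\sum_{k\in(I+[-6,6])\cap\mathbb Z}\rho(k).$$

The same inequalities hold for every translate of $\mathbb Z$. Apply the first to $I$ and the second to $I+[-6,6]$. For all $v,v'\in[0,1)$, this gives
$$\sum_{\theta\in I\cap(v+\mathbb Z)}\rho(\theta)\le\frac{1+\delta}{1-\delta}\sum_{\theta\in I^+\cap(v'+\mathbb Z)}\rho(\theta).$$
Multiply by $\omega(v)\omega'(v')$, integrate over $v$ and $v'$, and cancel the common mean. If that mean is zero, the claim is trivial. ∎

### 5.2 Removing the Phase

Keep the transcript $\tau$ fixed. Given $f$, its likelihood is $\prod_tf(y_t)/f(C_t)$. We study the approximation that replaces $f(C_t)$ by $e^Z(C_t)$ for each large query. Averaged over the rounding, it factors as $\Lambda(Z)\Phi(Z,c)$, where
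$$\Lambda(Z)=\prod_{C_t\text{ large}}\frac{e^{Z(y_t)}}{e^Z(C_t)},\qquad\Phi(Z,c)=\mathbf E_f\Bigg[\prod_{C_t\text{ large}}\frac{f(y_t)}{e^{Z(y_t)}}\prod_{C_t\text{ small}}\frac{f(y_t)}{f(C_t)}\Bigg].$$

The factor $\Phi$ is bounded, and it depends only on the values of $Z$ and $c$ on the atoms. Replacing $(Z,c)$ by $(Z+h,c+h/\eta)$ multiplies $f$ by $e^h$ in law. Hence
$$\Phi(Z+h,c)=\Phi(Z,c-h/\eta)\qquad\text{whenever }h\text{ is constant on each atom}.\tag{6}$$

For a set $\mathcal G$ of real functions on the cube, and a possibly random phase function $c$ independent of $Z$, define
$$W_\tau(c,\mathcal G)=\mathbf E\big[\mathbf 1[Z\in\mathcal G]\,\Lambda(Z)\,\Phi(Z,c)\big].$$
Let $\mathcal G_\lambda=\mathcal G_\lambda(\tau)$ be the convex set of functions that are $\lambda$-tame on every large $C_t$.

**Lemma 10.** *For every transcript $\tau$, we have $W_\tau(0,\mathcal G_2)\le(1+n^{-5})\,W_\tau(\tfrac12,\mathcal G_3)$.*

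*Proof.* List the retired clusters $K_1,\dots,K_m$ in order of rounds, and let $h_1,\dots,h_m$ be the functions from Lemma 8. Starting from a constant phase $c_0$, set
$$c_i=c_{i-1}+U_i\mathbf 1_{K_i},$$
where the $U_i$ are independent and uniform in $\mathbb R/\mathbb Z$. The final clusters are all dead, and they cover the atoms. So the law of $c_m$ on the atoms does not depend on $c_0$.

**One retirement.** Let $\mathcal G$ be convex, and suppose that $\mathcal G'=\mathcal G+[-12\eta,12\eta]h_i$ is contained in $\mathcal G_3$. We claim that
$$W_\tau(c_{i-1},\mathcal G)\le(1+n^{-8})\,W_\tau(c_i,\mathcal G'),\tag{7}$$
and that the same holds with $c_{i-1}$ and $c_i$ exchanged.

Write $h=h_i=G[b]$, and condition on the component of $g$ orthogonal to $b$. Then $Z=Z^\perp+\theta h$, where $\theta$ is a centered Gaussian of variance $1/\|b\|_2^2$. Define
$$\rho(\theta)=e^{-\theta^2\|b\|_2^2/2}\,\Lambda(Z^\perp+\theta h),\qquad I=\{\theta:Z^\perp+\theta h\in\mathcal G\}.$$
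The set $I$ is an interval. The function $\rho$ is log-concave, since log-sum-exp is convex.

By Lemma 8(1), $h$ agrees on the atoms with $\mathbf 1_{K_i}$ plus a linear combination of indicators of dead clusters. Adding such a combination preserves the laws of $c_{i-1}$ and $c_i$. So (6) gives
$$\omega(\theta):=\mathbf E\,\Phi(Z^\perp+\theta h,c_{i-1})=\mathbf E\,\Phi\big(Z^\perp,\ c_{i-1}-(\theta/\eta)\mathbf 1_{K_i}\big).$$
This function is $\eta$-periodic. The corresponding function $\omega'$ for $c_i$ is constant and equals the mean of $\omega$.

We now check the analytic hypothesis of Lemma 9. Fix $\theta\in I^+$ and $|s|\le\eta\ell$. For large $C_t$, let $\pi_t$ be the distribution on $C_t$ proportional to $e^{Z^\perp+\theta h}$. As $Z^\perp+\theta h\in\mathcal G_3$, inequality (1) and Cauchy–Schwarz give
$$\big|\mathbf E_{\pi_t}e^{ish}\big|\ge1-\frac{s^2}2\,\mathbf E_{\pi_t}(h-\mathbf E_{C_t}h)^2\ge1-s^2\,\|h-\mathbf E_{C_t}h\|_{4,C_t}^2.$$
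We have $s^2N\ell^{12}\le1/\ell$. By Lemma 8(3), no denominator of $\rho(\theta+is)$ vanishes, and
$$\frac{|\rho(\theta+is)|}{\rho(\theta)}=e^{s^2\|b\|_2^2/2}\prod_{C_t\text{ large}}\big|\mathbf E_{\pi_t}e^{ish}\big|^{-1}\le1+O(1/\ell)\le2.$$
Apply Lemma 9 to $(\omega,\omega')$ in both orders, and integrate over $Z^\perp$. This proves the claim.

**All retirements.** Start with $\mathcal G_2$ and $c_0=0$. Apply (7) for $i=1,\dots,m$. Then change $c_0$ to $1/2$, which has no effect at this stage, and apply the exchanged inequality for $i=m,\dots,1$.

Every set that arises is convex. By Lemmas 7 and 8(2), the functions $h_i$ from one round sum to at most $1+o(1)$ at each point. Hence every member of these sets is within sup-distance $O(\eta\ell)=o(1)$ of $\mathcal G_2$, and so lies in $\mathcal G_3$. All the applications are therefore valid. The total factor lost is at most $(1+n^{-8})^{4Q}\le1+n^{-5}$. ∎

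### 5.3 Proof of Theorem 1

Take $\Delta$ from Lemma 4, and suppose a tester makes at most $Q$ queries. By padding, assume it makes exactly $Q$. Lemma 4 lets us fix its coins so that its set $\mathcal A$ of accepting transcripts satisfies
$$\Pr_{\mathcal F_0}[\mathcal A]-\Pr_{\mathcal F_{1/2}}[\mathcal A]\ge\tfrac13-o(1).\tag{8}$$

Call the rounding *accurate* if $|f(C)/e^Z(C)-1|\le n^{-5}$ for every large $C$ on which $Z$ is $3$-tame. Given $Z$, each $f(x)$ lies in an interval of length at most $e^{Z(x)}$. For the subcubes in question, (1) gives
$$e^{2Z}(C)\le3n^{-30}\big(e^Z(C)\big)^2.$$
By Hoeffding's inequality and a union bound over the $3^n$ subcubes, the rounding is inaccurate with probability at most $e^{-n^{19}}$.

The ratio of the approximate likelihood of $\tau$ to its true likelihood is
$$\prod_{C_t\text{ large}}\frac{f(C_t)}{e^Z(C_t)}.$$
This is always at most $e^{\eta Q}$. It is $1+o(1)$ when the rounding is accurate and $Z\in\mathcal G_3(\tau)$. Consequently,
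$$\begin{aligned}
\Pr_{\mathcal F_0}[\mathcal A]
&\le(1+o(1))\sum_{\tau\in\mathcal A}W_\tau(0,\mathcal G_2)+o(1)&&\text{(Lemma 6)}\\
&\le(1+o(1))\sum_{\tau\in\mathcal A}W_\tau(\tfrac12,\mathcal G_3)+o(1)&&\text{(Lemma 10)}\\
&\le(1+o(1))\Big(\Pr_{\mathcal F_{1/2}}[\mathcal A]+e^{\eta Q-n^{19}}\Big)+o(1).
\end{aligned}$$
This contradicts (8). ∎

## 6 Product Distributions

*Proof of Proposition 2.* It suffices to achieve error $O(\varepsilon)$ for small $\varepsilon$. Let $\mu$ be the mean vector and put $\gamma=\varepsilon^3$. With $O(\gamma^{-8}\log(2n))$ samples, obtain $\widehat\mu$ satisfying $\|\widehat\mu-\mu\|_\infty\le\gamma^4$ with probability $0.9$. Let
$$H=\{i:|\widehat\mu_i|\ge\gamma\},\qquad v=\sum_{i\notin H}\mu_i^2.$$

Take two fresh empirical means of $s$ samples each. Their inner product outside $H$ has mean $v$ and variance at most $2v/s+n/s^2$. With $s=O(\sqrt n/\gamma^2)$, we obtain $\widehat v\ge0$ satisfying $|\widehat v-v|\le\gamma(1+v)$ with probability $0.9$.

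If $\widehat v+\|\widehat\mu_H\|_2^2\ge1/\varepsilon$, output $1$. This is accurate because
$$1-d_{\rm TV}(\mathcal D,\mathcal U)\le\prod_i\frac{\sqrt{1+\mu_i}+\sqrt{1-\mu_i}}2\le e^{-\|\mu\|_2^2/8}.$$

Otherwise, $v=O(1/\varepsilon)$ and $|H|\le1/(\varepsilon\gamma^2)$. Replacing $\mu_H$ by $\widehat\mu_H$ moves $\mathcal D$ by at most $|H|\gamma^4\le\varepsilon$. After this replacement,
$$1-d_{\rm TV}(\mathcal D,\mathcal U)=\mathbf E_{x\sim\mathcal U}\min\{1,F(x_H)e^S\},$$
where $F$ is known and
$$S=\sum_{i\notin H}\ln(1+\mu_ix_i)=\sum_{i\notin H}\mu_ix_i-v/2+O(\gamma v).$$

The Berry–Esseen theorem in Wasserstein distance [CGS11] places a Rademacher sum $\sum a_ix_i$ within $O(\max|a_i|)$ of the centered Gaussian with the same variance. So $S$ is within Wasserstein distance $O(\sqrt{\gamma/\varepsilon})=O(\varepsilon)$ of a Gaussian with mean $-\widehat v/2$ and variance $\widehat v$. The map $S\mapsto\min\{1,Fe^S\}$ is $1$-Lipschitz, and $S$ is independent of $x_H$. Substituting this Gaussian for $S$ gives the required estimate. ∎
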